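# On the Optimal Reconstruction of Functional Fragments over Their Total Domain

Claude

*Autonomous unpublished manuscript*

When every curve in a sample is seen only on a short interval, the covariance function is identified only near the diagonal. The optimality theorem of Liebl and Kneip then covers only those points whose covariances with the observed fragment are identified. We extend it to the total domain, without any assumption that restores identifiability. We construct the predictor with the smallest worst-case mean squared error over all covariance functions compatible with the fragments, show that no nonlinear predictor does better, and compute its error exactly. The formula characterizes perfect reconstruction. We also show that plugging in a completed covariance loses at most a factor of 4, and that this factor is sharp for the iterated best linear predictor. Finally, we estimate the optimal predictor from noisy discrete data, at a rate that is minimax up to a logarithm for any number $n\ge2$ of measurements per curve.

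*AMS subject classifications:* 62M20, 62R10, 62C20, 15A83.

*Keywords and phrases:* functional fragments, covariance completion, partial identification, minimax prediction.

## 1. Introduction.

Let $X$ be a random function on $I_0=[a,b]$ with covariance function $\gamma$, and suppose that each of its copies $X_1,\dots,X_T$ is observed on a random subinterval only. Such data identify $\gamma(u,v)$ on the set $\Omega$ of pairs that can lie in a common fragment. We want to reconstruct a curve on all of $I_0$ from its fragment on an interval $I_{\rm S}$.

Liebl and Kneip (2017), henceforth LK, solve this problem on intervals $I_{\rm L}\supseteq I_{\rm S}$ with $I_{\rm L}^2\subseteq\Omega$. Their Theorem 2.2 shows that the error of their predictor is orthogonal to the fragment, proves optimality among linear predictors, and gives a criterion for perfect reconstruction. Outside $I_{\rm L}$ they iterate the predictor. The published version (Kneip and Liebl, 2020) enlarges the class of linear competitors and bounds the error accumulated by the iteration, but does not show that the iteration is optimal.

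Related work takes three routes. Kraus (2015), Kraus and Stefanucci (2020) and Ofner and Hörmann (2024) need a covariance that is estimable on all of $I_0^2$. Descary and Panaretos (2019), Delaigle et al. (2021) and Lin, Wang and Zhong (2021) impose conditions, such as analyticity, under which $\gamma|_\Omega$ determines $\gamma$, while Delaigle and Hall (2016) use a Markov model. Closest to us are Waghmare and Panaretos (2022, 2023), who study all positive semidefinite extensions, or *completions*, of $\gamma|_\Omega$. For finite unions of squares they parametrize the completions, estimate a canonical one, and show that uniqueness forces the curves to be determined by one fragment. They also give dual formulas for the range of a single missing entry. These results do not say which predictor is optimal when the completion is not unique, or how large its error is.

Our main contribution answers both questions. For a noise-free fragment and every $u\in I_0$ we prove that

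$$\min_{\text{predictors }F}\ \max_{\text{completions}}\ \big(\mathbb E(X(u)-F)^2\big)^{1/2}=\inf\sum_j{\rm sd}(Z_j).$$

The infimum runs over all ways of writing $X(u)$ as a linear combination of observed values plus finitely many terms $Z_j$, where each $Z_j$ combines values of $X$ that can be observed together. On $I_{\rm L}$ the optimal predictor is that of LK. We then give a counterpart of their consistency result, Theorem 5.2, that holds on $I_0$, needs no eigenvalue conditions and has a lower bound matching up to a logarithm.

Several tools are borrowed. The existence of completions is due to Dym and Gohberg (1981) and Grone et al. (1984). The saddle point argument is standard in robust filtering (Verdú and Poor, 1984), and the use of duality follows optimal recovery (Golomb and Weinberger, 1959). Unknown correlations between disjoint blocks are the subject of covariance intersection (Julier and Uhlmann, 1997). In finite dimensions, G'Sell, Shen-Orr and Tibshirani (2013) study the sensitivity of imputations to the completion, and Padmanabhan, Natarajan and Murthy (2018) use completions in robust optimization. Optimizing against a confidence set of moments is an idea found in Delage and Ye (2010).

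Section 2 states the optimality results. Sections 3 and 4 construct the estimator, Section 5 gives its asymptotic properties, and Section 6 concludes. Appendix A lists the sampling assumptions and Appendix B contains all proofs.

## 2. Optimal prediction over the total domain.

In this section $X$ is centered and $\gamma$ is continuous. Let $I=[A,B]\subseteq I_0$, $A<B$, be the random observation interval, and put
$$p(u,v)=\mathbb P(u,v\in I),\qquad \Omega=\{(u,v):p(u,v)>0\}.$$

**RS** The interval $I$ is independent of $X$, and every $u\in I_0$ has a neighborhood in $I_0$ on which $p(u,\cdot)>0$.

Let $\mathcal C$ be the set of positive semidefinite kernels on $I_0^2$ that equal $\gamma$ on $\Omega$.

*Remarks on Assumption RS.* Since $p(u,v)$ does not increase as $v$ moves away from $u$, it is bounded below for $v$ near $u$. By compactness, $\inf_vp(v,v)>0$. Under any $K\in\mathcal C$, short increments from a given point have the same variances as under $\gamma$. Hence $K$ is continuous and equals $\gamma$ on the closure $\bar\Omega$. Almost surely all rational pairs in $I^2$ belong to $\Omega$, so that $I^2\subseteq\bar\Omega$. Thus all centered Gaussian processes with covariance in $\mathcal C$ produce fragments with the same law, and no sample can tell them apart.

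Fix a nondegenerate closed interval $I_{\rm S}$ with $I_{\rm S}^2\subseteq\bar\Omega$. The curve to be reconstructed is observed through
$$Y(v)=X(v)+\varepsilon(v),\qquad v\in O\subseteq I_{\rm S}.$$
The errors are centered, have variance $\sigma^2$, and are uncorrelated with each other and with $X$. Either $\sigma=0$ and $O$ is arbitrary, or $O$ is finite. We call the case $O=I_{\rm S}$, $\sigma=0$ the *complete fragment*. It is the setting of Theorem 2.2 of LK.

Let $H$ be the mean-square closure of the span of the $Y(v)$, $v\in O$. Its norm $\|\cdot\|$ is the same under all $K\in\mathcal C$. Let $L_K(u)\in H$ be the best linear predictor of $X(u)$ when the covariance is $K$. For the complete fragment,
$$L_K(u)=\sum_k\frac{\xi_k^{\rm S}}{\lambda_k^{\rm S}}\int_{I_{\rm S}}\phi_k^{\rm S}(v)K(u,v)\,dv,$$
where $\lambda_k^{\rm S}>0$, $\phi_k^{\rm S}$ and $\xi_k^{\rm S}$ are the eigenvalues, eigenfunctions and scores of the fragment. Our predictor is

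$$\tilde X(u):=\text{the element of least variance in }\{L_K(u):K\in\mathcal C\}.\tag{1}$$

We measure a predictor $f$ by $R_u(f)=\sup_{K\in\mathcal C}\mathbb E_K(X(u)-f)^2$.

A *weight* is a finitely supported function $w$ on $I_0$, and $\delta_u$ is the unit weight at $u$. We write $\|w\|_1,\|w\|_2$ for its sequence norms and put
$$w(g)=\sum_vw(v)g(v),\qquad K[w]=\sum_{v,v'}w(v)w(v')K(v,v'),\qquad p(w)=\mathbb P({\rm supp}\,w\subseteq I).$$
A *link* is a weight with $p(w)>0$, so that its variance $\gamma[w]$ is identified. A *chain for $u$* consists of a weight $c$ on $O$ and finitely many links $w_j$ with $\sum_jw_j=\delta_u-c$. Define

$$d(u)^2=\inf_{\text{chains for }u}\Big\{\Big(\sum_j\gamma[w_j]^{1/2}\Big)^2+\sigma^2\|c\|_2^2\Big\}.\tag{2}$$

Finally, let $\mathcal G$ be the set of functions $g$ on $I_0$ with $w(g)^2\le\gamma[w]$ for every link $w$. Equivalently, on every interval $J$ with $J^2\subseteq\Omega$, $g$ lies in the unit ball of the reproducing kernel Hilbert space of $\gamma|_{J^2}$.

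### 2.1. Theoretical properties.

We first record that (1) is well defined and extends the predictor of LK.

**Theorem 2.1.** *Under RS, the element in (1) exists and is unique, and $\tilde X$ is mean-square continuous on $I_0$. If $\{u\}\times O\subseteq\bar\Omega$, then $\tilde X(u)=L_\gamma(u)$.*

The main result concerns the error $Z(u)=X(u)-\tilde X(u)$.

**Theorem 2.2 (Optimal prediction).** *Under RS the following hold for every $u\in I_0$.*

*(a) There is a $K^*\in\mathcal C$, depending on $u$, under which $Z(u)$ is orthogonal to all $Y(v)$, $v\in O$. Moreover,*
$$\max_{K\in\mathcal C}\mathbb E_KZ(u)^2=\mathbb E_{K^*}Z(u)^2=\gamma(u,u)-\|\tilde X(u)\|^2=d(u)^2.$$

*(b) Every $f\in H$ satisfies*
$$R_u(f)\ge d(u)^2+\|f-\tilde X(u)\|^2.\tag{3}$$
*More generally, let $F$ be any measurable function of the observations and of further data independent of $(X,\varepsilon)$. If $(X,\varepsilon)$ is Gaussian and $X$ has covariance $K^*$, then*
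$$\mathbb E(X(u)-F)^2=d(u)^2+\mathbb E(F-\tilde X(u))^2.$$

*(c) If $\sigma=0$, then*
$$d(u)=\max\{g(u):g\in\mathcal G,\ g=0\text{ on }O\}.$$

*Remarks on Theorem 2.2.* Parts (a) and (b) say that $\tilde X(u)$ is minimax among all predictors, over all laws with covariance in $\mathcal C$. For the complete fragment and $u\in I_{\rm L}$, the set in (1) is a single point, and we recover parts (a) and (b) of LK's theorem.

Each chain bounds an error by the triangle inequality. The content of (2) is that the best such bound is exact: a single completion defeats all chains and all predictors at once.

By part (c), perfect reconstruction at $u$ can be guaranteed if and only if every $g\in\mathcal G$ that vanishes on $O$ also vanishes at $u$. For example, let $O=I_{\rm S}$ and let $X$ be a random combination of finitely many functions. Suppose that $I_{\rm S}$ is joined to $u$ by a finite sequence of intervals $J$ with $J^2\subseteq\Omega$, the first containing $I_{\rm S}$. If the functions are linearly independent on $I_{\rm S}$ and on each successive overlap, then $g$ vanishes on one interval after another, and $d(u)=0$.

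### 2.2. Comparison with plug-in and iterated predictors.

The usual approach selects a completion $K$ and uses $L_K(u)$. The iteration of LK has this form in the following setting. Suppose that $I$ takes finitely many values $J_1,\dots,J_m$, with increasing left and right endpoints, and consider a complete fragment $I_{\rm S}\subseteq J_1$. Let $\Pi_J$ be the projection onto the closed span of $X|_J$. The untruncated population version of the iteration, with each run using the whole overlap, is

$$X^{\rm it}(u)=\Pi_{I_{\rm S}}\Pi_{J_1\cap J_2}\cdots\Pi_{J_{j-1}\cap J_j}X(u),\qquad u\in J_j\setminus J_{j-1}.\tag{4}$$

**Theorem 2.3.** *(a) Under RS, $R_u(L_K(u))\le4d(u)^2$ for all $K\in\mathcal C$ and $u\in I_0$.*

*(b) In the setting of (4), $X^{\rm it}=L_K$ for the canonical completion $K$ of Waghmare and Panaretos (2022). The constant 4 cannot be lowered for $X^{\rm it}$, even among infinitely differentiable covariances of rank two.*

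In the example that proves sharpness, $X(u)$ and the observed value have unit variance and are joined by $m\ge2$ steps, each with correlation $\cos(\alpha/m)$. The iteration multiplies the observed value by $\cos^m(\alpha/m)$, whereas the optimal multiplier is $\max(\cos\alpha,0)$. The two differ for every $\alpha\in(0,\pi)$.

## 3. Estimation.

From now on the curves have an unknown mean $\mu$. The predictor (1) is applied to $Y-\mu$, and $\mu(u)$ is added to the result. The sample $\mathcal D$ consists of the intervals $I_t=[A_t,B_t]$ and the pairs $(U_{it},Y_{it})$, where
$$Y_{it}=X_t(U_{it})+\varepsilon_{it},\qquad U_{it}\in I_t,\quad i\le n,\ t\le T.$$
Let $s>0$ be the Hölder order of $\mu$ and $\gamma$, let $N=n^2-n$, and put
$$r_T=(TN)^{-s/(2s+2)}+T^{-1/2},\qquad \epsilon_T=r_T\log T.$$
For $s=2$, $r_T$ is the covariance rate that appears in Theorem 5.2 of LK.

As we assume only four moments, we average over curves by a median of means (Nemirovsky and Yudin, 1983). With $Q=\lceil(\log T)^{3/2}\rceil$, form $2Q$ consecutive blocks of $\lfloor T/(2Q)\rfloor$ curves. For a statistic $S_t$ of the $t$th curve, $\hat S$ denotes the entrywise median of its means over the $Q$ odd-numbered blocks.

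Divide $I_0$ into $\lceil r_T^{-1/s}\rceil$ left-closed cells $E_k$ of equal length $h$, with midpoints $e_k$. Let $E_k^+=[e_k-3h/2,e_k+3h/2]$ and
$$P_k(v)=\big(((v-e_k)/h)^j\big)_{0\le j<s}\,1(v\in E_k^+),\qquad P_{kl}(u,v)=P_k(u)\otimes P_l(v).$$
For a response $F_{ijt}$, set
$$M_t^{kl}=\frac1{Nh^2}\sum_{i\ne j}(P_{kl}P_{kl}^\top)(U_{it},U_{jt}),\qquad S_t^{kl}=\frac1{Nh^2}\sum_{i\ne j}P_{kl}(U_{it},U_{jt})F_{ijt}.$$
For $(u,v)\in E_k\times E_l$, let $\hat\lambda(u,v)$ be the positive part of the smallest eigenvalue of $\hat M^{kl}$. The local polynomial fit is $P_{kl}(u,v)^\top(\hat M^{kl})^{-1}\hat S^{kl}$ if $\hat\lambda(u,v)>0$, and zero otherwise.

Let $\hat m_1,\hat m_2,\hat m_3$ be the fits for the responses $Y_{it}Y_{jt}$, $Y_{it}$ and $Y_{it}^2$. Our estimators are
$$\hat\mu(u)=\hat m_2(u,u),\qquad\hat\gamma(u,v)=\hat m_1(u,v)-\hat\mu(u)\hat\mu(v),\qquad\hat\sigma^2=\hat m_3(a,a)-\hat m_1(a,a).$$

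## 4. Prediction algorithm.

Consider a further curve, independent of $\mathcal D$, that is measured with error variance $\sigma^2$ on a finite set $O\subset I_{\rm S}$. The size of $O$ need not equal $n$. In an independent sample, this covers each sample curve after leaving it out.

**Step 1.** Choose a finite grid $G\subset I_0$ that contains $u$, $O$, all $A_t$ and all cell endpoints, and whose gaps are at most $r_T^{1/\min(s,1)}$.

**Step 2.** Let $\hat{\mathcal C}$ be the set of positive semidefinite matrices $K$ on $G$ such that
$$\hat\lambda(v,v')\,|K(v,v')-\hat\gamma(v,v')|\le\epsilon_T\quad\text{whenever }v,v'\in G\text{ lie in a common }I_t.\tag{5}$$

**Step 3.** Let $\hat c$ minimize, over weights $c$ on $O$,
$$\max_{K\in\hat{\mathcal C}}K[\delta_u-c]+(\hat\sigma^2+\epsilon_T)\|c\|_2^2+\epsilon_T^2\|\delta_u-c\|_1^2.\tag{6}$$
Call the minimum $\hat d(u)^2$, and predict by $\hat X(u)=\hat\mu(u)+\hat c(Y-\hat\mu)$.

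*Practical remarks.* If $\hat{\mathcal C}$ is empty or unbounded, or if $\hat\sigma^2\le0$, we set $\hat c=0$ and $\hat d(u)=\infty$. Otherwise (6) is strictly convex in $c$, and its inner maximum is a semidefinite program. Neither $\Omega$ nor $p$ has to be known.

## 5. Asymptotic results.

Assumptions A1–A4 are listed in Appendix A. In Theorems 5.1 and 5.2(a), the constant $C$ and the meaning of "large $T$" depend only on $s$, the constant $C_0$ of these assumptions and the law of $I$. In particular, they do not depend on $n$, $O$ or $u$.

**Theorem 5.1 (Preliminary results).** *Assume A1–A4 and put $\eta_T=r_T(\log T)^{3/4}$. For large $T$ there is an event of probability at least $1-1/T$ on which, for all $u,v\in I_0$:*

*(a) $|\hat\mu(u)-\mu(u)|+|\hat\sigma^2-\sigma^2|\le C\eta_T$;*

*(b) $\hat\lambda(u,v)\ge p(u,v)/C-C\eta_T$ and $\hat\lambda(u,v)|\hat\gamma(u,v)-\gamma(u,v)|\le C\eta_T$;*

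*(c) if $p(u,v)\ge\epsilon_T$, then $u$ and $v$ lie in a common $I_t$.*

A link is hard to use if it has large coefficients or is rarely observed. We therefore penalize (2):

$$D_\epsilon(u)^2=\inf_{\text{chains for }u}\Big\{\Big(\sum_j\Big(\gamma[w_j]+\epsilon\frac{\|w_j\|_1^2}{p(w_j)}\Big)^{1/2}\Big)^2+\sigma^2\|c\|_2^2\Big\},\tag{7}$$

and put $\omega_u(\epsilon)=D_\epsilon(u)^2-d(u)^2$. Risks are computed conditionally on $\mathcal D$ and $O$, and we write
$$\Delta(u)=\mathbb E\big[(\hat X(u)-\tilde X(u))^2\mid\mathcal D\big].$$
Here $\tilde X$ and $d$ refer to the noisy measurements on $O$. Their versions for the complete fragment are denoted by $\tilde X^{\rm S}$ and $d^{\rm S}$, and $\Delta^{\rm S}$ is defined with $\tilde X^{\rm S}$ in place of $\tilde X$.

**Theorem 5.2 (Main consistency results).** *Assume A1–A4.*

*(a) Almost surely on the event of Theorem 5.1, for all finite $O\subset I_{\rm S}$ and all $u\in I_0$,*
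$$d(u)^2+\Delta(u)\le R_u(\hat X(u))\le\hat d(u)^2\le d(u)^2+C\{\omega_u(\epsilon_T)+\epsilon_T\}.$$

*(b) For fixed $\gamma$, $\sigma$ and $O$, $\sup_{u\in I_0}\omega_u(\epsilon)\to0$ as $\epsilon\to0$.*

*(c) Fix $\gamma$ and $\sigma$, and let $O=O_T$ become dense in $I_{\rm S}$ as $T\to\infty$. Then $\sup_{u\in I_0}\Delta^{\rm S}(u)\to0$ and $\sup_{u\in I_0}|\hat d(u)-d^{\rm S}(u)|\to0$ in probability.*

*Remarks on Theorem 5.2.* The optimal error is thus attained asymptotically on the total domain, even with $n=2$. The number $\hat d(u)$ is a computable error bound that is valid under every completion. For fixed $O$, the squared errors of the intercept and weights of $\hat X(u)$, as an affine function of $Y-\mu$, are at most $C\Delta(u)$. Hence $\sup_u|\hat X(u)-\tilde X(u)|\to0$ in probability as well.

Rates follow from the condition
$$\omega_u(\epsilon)\le C_0\epsilon^\beta\quad\text{for }0<\epsilon\le1,\tag{8}$$
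where $0<\beta\le1$. Under (8), both $\Delta(u)$ and the excess risk are $O_p((r_T\log T)^\beta)$, and the algorithm does not use $\beta$. The next result shows that only the logarithm can be improved.

**Theorem 5.3 (Lower bound).** *Fix a design satisfying A3. Suppose there are disjoint, nonempty, relatively open intervals $J_1\supset I_{\rm S}$, $J_2$ and $J_3\ni u$ with*
$$\mathbb P(J_1\cup J_2\subseteq I)>0,\qquad\mathbb P(J_2\cup J_3\subseteq I)>0,\qquad p=0\text{ on }J_1\times J_3.$$
*Let $\mathcal P_\beta$ be the class of models with this design that satisfy A1–A4 and (8), with $C_0$ sufficiently large. There is a $c_1>0$ such that, for large $T$, all $n\ge2$ and all nonempty finite $O\subset I_{\rm S}$,*
$$\inf_{\hat X(u)}\ \sup_{\mathcal P_\beta}\ \mathbb P\big(\Delta(u)\ge c_1r_T^\beta\big)\ge\tfrac14.$$
*The infimum is over all measurable functions of $\mathcal D$ and $(Y(v))_{v\in O}$.*

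We finally verify (8) for standard processes, with a constant that depends on the example, and return to the setting of LK.

**Proposition 5.4.** *Assume RS and $\sigma>0$. In (a) and (b), let $O$ be finite and fixed.*

*(a) Let $I$ take finitely many values, and let $\gamma$ be the strictly positive definite covariance of a Gaussian Markov process. Then (8) holds at each $u$ with $\beta=1$.*

*(b) Let $0<b_0<b-a$, and suppose that $p(u,v)\ge(b_0-|u-v|)/C$ for $|u-v|\le b_0$ and $p(u,v)=0$ otherwise. Let $\gamma$ be stationary with spectral density $(1+\lambda^2)^{-\nu}$, $\nu>1/2$. Then (8) holds uniformly in $u$ with $\beta=\kappa/(\kappa+2\nu+1)$, where $\kappa=\min(\nu-\frac12,\frac12)$.*

*(c) Assume A1–A4 and $\mathbb P(I_{\rm S}\cup\{u\}\subseteq I)>0$. Let $\lambda_k^{\rm S}=O(k^{-\alpha})$ with $\alpha>1$, and let $\tilde\phi_k(u)=\int_{I_{\rm S}}\phi_k^{\rm S}(v)\gamma(u,v)dv/\lambda_k^{\rm S}$ be bounded in $k$. If $O$ consists of $n$ independent draws from a density bounded below on $I_{\rm S}$, then*
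$$\Delta^{\rm S}(u)=O_p\big((n^{-1}+\epsilon_T)^{1-1/\alpha}\big).$$

The proof of LK's Theorem 5.2 uses both eigen-conditions in (c), together with a spacing condition. Their bound is finite only for $\alpha>2$, and its square at the best truncation is $n^{-(1-2/\alpha)}+r_T^{2(\alpha-2)/(3\alpha+2)}$. Both exponents in (c) are larger, although their bound is for the supremum norm and (c) is pointwise.

## 6. Conclusion.

Optimal reconstruction does not require an identified covariance. At every point of the domain there is a unique minimax linear predictor, no nonlinear rule improves on it, and its error is given by (2). Both the predictor and its error can be estimated from noisy fragments.

Our optimality statements concern the mean squared error at each point. As $K^*$ depends on $u$, we do not claim minimaxity for integrated loss. For $N\le T^{1/s}$ the lower bound uses Gaussian curves. For larger $N$ it uses curves with only four uniformly bounded moments, and we leave the optimal rate for Gaussian curves in that range open.

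## Appendix A: List of assumptions

**A1 (Model)** The records $\Xi_t=(I_t,(U_{it},Y_{it})_{i\le n})$ are identically distributed, and $n\ge2$ may depend on $T$ in any way. For each $t$, the jointly measurable process $X_t$, the design $(I_t,U_{1t},\dots,U_{nt})$ and the errors are mutually independent. The errors are i.i.d. and centered, with $\sigma^2\ge1/C_0$ and $\mathbb E\varepsilon_{it}^4\le C_0$. Also $\sup_u\mathbb EX_t(u)^4\le C_0$.

**A2 (Weak dependency)** For $k\ge1$, the maximal correlation between $(\Xi_j)_{j\le t}$ and $(\Xi_j)_{j\ge t+k}$ is at most $\rho(k)=C_0e^{-k/C_0}$. This mixing condition replaces the weaker autocovariance bounds of LK.

**A3 (Random design)** $I_t$ has the law of $I$, which satisfies RS and $|I|\ge1/C_0$. Given $I_t$, the $U_{it}$ are i.i.d. on $I_t$, with a density between $1/C_0$ and $C_0$.

**A4 (Smoothness)** The Hölder norms of order $s$ of $\mu$ and $\gamma$ are at most $C_0$. No such condition is placed on the other completions.

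## Appendix B: Proofs

The first lemma is known (Grone et al., 1984; Waghmare and Panaretos, 2023, Theorem 3.4, for the passage to infinite sets). We include its short proof.

**Lemma B.1.** *A symmetric function $\gamma_0$ on $\Omega$ with $\gamma_0[w]\ge0$ for every link $w$ extends to a positive semidefinite kernel on $I_0^2$.*

*Proof.* For $v_1<\dots<v_k$ we construct vectors with $\langle x_i,x_j\rangle=\gamma_0(v_i,v_j)$ whenever $(v_i,v_j)\in\Omega$. Suppose $x_1,\dots,x_{k-1}$ are given, and let $i$ be the least index with $(v_i,v_k)\in\Omega$. Since $I$ is an interval, every weight on $\{v_i,\dots,v_k\}$ is a link. On this set, $\gamma_0$ is therefore the Gram matrix of some vectors $y_i,\dots,y_k$. The map $y_j\mapsto x_j$, $i\le j<k$, defines a linear isometry. After adding one dimension it extends to $y_k$, and we call the image $x_k$.

The set of functions with $K(v,v')^2\le\gamma_0(v,v)\gamma_0(v',v')$ is compact under pointwise convergence. The conditions defining an extension are closed, and we have shown that any finitely many can be met. Hence all can be met. □

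**Lemma B.2.** *For a weight $w$, let $\ell(w)$ be the infimum of $\sum_j\gamma[w_j]^{1/2}$ over all finite decompositions of $w$ into links. Then $\max_{K\in\mathcal C}K[w]=\ell(w)^2$.*

*Proof.* For $K\in\mathcal C$, the seminorm $K[\cdot]^{1/2}$ equals $\gamma[\cdot]^{1/2}$ on links. Thus $K[w]\le\ell(w)^2$.

Each $\delta_v$ is a link, so $\ell$ is a finite seminorm. By the Hahn–Banach theorem there is a linear functional on the weights that is bounded in absolute value by $\ell$ and equals $\ell(w)$ at $w$. It has the form $w'\mapsto w'(g)$ for a function $g$ on $I_0$. For every link $w'$ we have $w'(g)^2\le\ell(w')^2\le\gamma[w']$. Lemma B.1 therefore extends $\gamma-g\otimes g$ from $\Omega$ to a positive semidefinite kernel $K_0$. Then $K=K_0+g\otimes g$ belongs to $\mathcal C$, and $K[w]\ge w(g)^2=\ell(w)^2$. □

**Proof of Theorems 2.1 and 2.2.** *Existence.* The set $\mathcal C$ is convex and compact under pointwise convergence. We have $\langle L_K(u),Y(v)\rangle=K(u,v)$ for $v\in O$, and $\|L_K(u)\|^2\le\gamma(u,u)$. Thus $K\mapsto L_K(u)$ is affine and weakly continuous. Its image is convex and weakly compact, and so has a unique element $\tilde X(u)=L_{K^*}(u)$ of least norm. This element satisfies
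$$\langle\tilde X(u),L_K(u)\rangle\ge\|\tilde X(u)\|^2\quad\text{for all }K\in\mathcal C.\tag{9}$$
If $\{u\}\times O\subseteq\bar\Omega$, the image is $\{L_\gamma(u)\}$.

*Parts (a) and (b).* Orthogonality under $K^*$ holds by the definition of $L_{K^*}(u)$. For $f\in H$,
$$\mathbb E_K(X(u)-f)^2=\gamma(u,u)-2\langle f,L_K(u)\rangle+\|f\|^2.$$
Put $d_*^2=\gamma(u,u)-\|\tilde X(u)\|^2$. For $f=\tilde X(u)$, (9) bounds the right side by $d_*^2$. For $K=K^*$, the right side equals $d_*^2+\|f-\tilde X(u)\|^2$. Hence $\min_HR_u=R_u(\tilde X(u))=d_*^2$.

By Lemma B.2, each weight $c$ on $O$ satisfies
$$R_u(c(Y))=\ell(\delta_u-c)^2+\sigma^2\|c\|_2^2.$$
The variables $c(Y)$ are dense in $H$, and $R_u^{1/2}$ is 1-Lipschitz on $H$. Therefore $d_*=d(u)$, which proves (a) and (3). In the Gaussian model with covariance $K^*$, the centered variable $Z(u)$ is independent of $F-\tilde X(u)$. This gives the rest of (b).

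*Part (c).* If $g\in\mathcal G$ vanishes on $O$, every chain gives $g(u)=\sum_jw_j(g)\le\sum_j\gamma[w_j]^{1/2}$. So $g(u)\le d(u)$. Conversely, apply the Hahn–Banach theorem at $\delta_u$ to the seminorm $w\mapsto\inf_c\ell(w-c)$, where $c$ runs over the weights on $O$. The resulting function $g$ lies in $\mathcal G$, vanishes on $O$ and has $g(u)=d(u)$.

*Continuity.* For $(u,u')\in\Omega$ let $e=\gamma[\delta_u-\delta_{u'}]^{1/2}$. Then $|R_u^{1/2}-R_{u'}^{1/2}|\le e$ on $H$, so $|d(u)-d(u')|\le e$. By (3),
$$\|\tilde X(u')-\tilde X(u)\|^2\le(d(u)+2e)^2-d(u)^2.$$
Thus $d$ and $\tilde X$ are continuous. □

**Proof of Theorem 2.3.** *Part (a).* Under $K$, the variable $L_K(u)-\tilde X(u)$ is the projection of $Z(u)$ onto $H$. Its norm is thus at most $d(u)$. The Lipschitz property gives $R_u(L_K(u))^{1/2}\le2d(u)$.

*Part (b).* The canonical completion is the covariance of the following Gaussian process. Start with covariance $\gamma$ on $J_1$. On $J_j\setminus J_{j-1}$, take the best linear predictor from $J_{j-1}\cap J_j$ and add an independent residual process with the covariance prescribed by $\gamma$. For this process, the projection of a variable in the closed span over $J_j$ onto the span over $J_1\cup\dots\cup J_{j-1}$ equals its projection onto the span over $J_{j-1}\cap J_j$. Each projection in (4) acts within one $J_i$ and is the same under all completions. Successive projection therefore gives $L_K=X^{\rm it}$.

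For sharpness let $m\ge2$, $J_j=[j-1,j+\frac12]$, $I_{\rm S}=[0,\frac12]$, $u=m$ and $0<\alpha\le\pi$. Put
$$X(v)=\xi_1\cos\vartheta(v)+\xi_2\sin\vartheta(v),$$
where $\xi_1,\xi_2$ are independent standard normal and the smooth function $\vartheta$ equals $j\alpha/m$ on $[j,j+\frac12]$, $0\le j\le m$. Then $X^{\rm it}(u)=\cos^m(\alpha/m)X(0)$.

The triangle inequality for angles gives $K(0,u)\ge\cos\alpha$ on $\mathcal C$, with equality at $\gamma$. The possible values of $K(0,u)$ form an interval, which also contains $\cos^m(\alpha/m)\ge0$. Hence $\tilde X(u)=\max(\cos\alpha,0)X(0)$. For $\alpha=\pi$ we obtain $d(u)=1$, while the risk of $X^{\rm it}(u)$ under $\gamma$ is $(1+\cos^m(\pi/m))^2$. This tends to 4 as $m\to\infty$. □

**Proof of Theorem 5.1.** *Concentration.* The responses have bounded second moments given the design. Any $j$ distinct design points of one curve fall in prescribed windows $E_k^+$ with probability at most $Ch^j$, for $j\le4$. So every entry of $M_t^{kl}$ and $S_t^{kl}$ has second moment at most
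$$C\,\frac{n^4h^4+n^3h^3+n^2h^2}{N^2h^4}\le C\Big(1+\frac1{Nh^2}\Big)\le CTr_T^2.$$
The same bound holds for the $T^2$ indicators $1(A_t\le a_i,\,B_t\ge b_j)$, $1\le i,j\le T$. Here $a_i$ is the $i/T$ quantile of $A$, and $-b_j$ is the $j/T$ quantile of $-B$.

By A2, a block mean of any of these statistics has variance at most $CQr_T^2$. By Chebyshev's inequality, it deviates from its expectation by more than $C\eta_T$ with probability at most $1/16$. The median can do so only if at least $Q/2$ block means do. Apply A2 across the gaps between the odd blocks, and sum over subsets of blocks. This bounds the probability by
$$2^Q\big\{16^{-Q/2}+Q\rho(\lfloor T/(2Q)\rfloor)\big\},$$
which decays faster than every power of $T$. There are $O(T^{1/s}+T^2)$ statistics. With probability at least $1-1/T$, all medians are therefore within $C\eta_T$ of their expectations. We work on this event.

*Parts (a) and (b).* Let $(u,v)\in E_k\times E_l$ and $M=\mathbb EM_t^{kl}$. If $u,v\in I_t$ and $h\le1/C_0$, then $I_t\cap E_k^+$ and $I_t\cap E_l^+$ each contain an interval of length $h$. The Gram matrices of the monomials over unit subintervals of $[-\frac32,\frac32]$ are uniformly positive definite. By A3, all eigenvalues of $M$ therefore lie in $[p(u,v)/C,\,C]$. This gives the first claim of (b), and also $\hat\lambda\le C$.

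The regression functions of the three responses are
$$m_1=\gamma(u,v)+\mu(u)\mu(v),\qquad m_2=\mu(u),\qquad m_3=\gamma(u,u)+\mu(u)^2+\sigma^2.$$
Each has a bounded Hölder norm of order $s$. Let $\theta$ be the bounded coefficient vector of its Taylor polynomial at $(e_k,e_l)$ in the basis $P_{kl}$. The remainder is $O(h^s)$ on the window, so $|\mathbb ES_t^{kl}-M\theta|\le Cr_T$. It follows that $|\hat S^{kl}-\hat M^{kl}\theta|\le C\eta_T$, and hence $\hat\lambda\,|\hat m_i-m_i|\le C\eta_T$ on $I_0^2$. On the diagonal $\hat\lambda$ is bounded below, which proves (a). Together with $\hat\lambda\le C$, this proves the second claim of (b).

*Part (c).* Let $u\le v$ and $p(u,v)\ge\epsilon_T$. The event $\{A\le u,B\ge v\}$ contains an event $\{A\le a_i,B\ge b_j\}$ of probability at least $\epsilon_T-2/T>C\eta_T$. The median for its indicator is positive, so it occurs for some $t$. □

**Proof of Theorem 5.2, part (a).** Almost surely $I_t^2\subseteq\bar\Omega$ for all $t$. Since $\eta_T=o(\epsilon_T)$, Theorem 5.1 shows that $\hat{\mathcal C}$ contains the restriction to $G$ of every completion. It also shows that $K(v,v)\le C$ for all $K\in\hat{\mathcal C}$ and $v\in G$, and that $\hat\sigma^2>0$.

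Let $e=(\delta_u-\hat c)(\hat\mu-\mu)$, so that $|e|\le\epsilon_T\|\delta_u-\hat c\|_1$. Then
$$R_u(\hat X(u))=\max_{K\in\mathcal C}K[\delta_u-\hat c]+\sigma^2\|\hat c\|_2^2+e^2\le\hat d(u)^2.$$
Under $K^*$, $Z(u)$ is orthogonal to $\hat X(u)-\tilde X(u)$ given $\mathcal D$. Hence $R_u(\hat X(u))\ge d(u)^2+\Delta(u)$.

For the upper bound, let $\underline v$ be the largest grid point not exceeding $v$. Let $\underline w$ be obtained from $w$ by moving each mass from $v$ to $\underline v$. This rounding is linear in $w$, fixes $u$ and $O$, and maps each cell and each $I_t$ into itself. We claim that, for some $C_1\ge1$,
$$K[\underline w]\le\gamma[w]+C_1\epsilon_T\|w\|_1^2/p(w)\quad\text{for all links }w\text{ and all }K\in\hat{\mathcal C}.\tag{10}$$

If $p(w)<\epsilon_T$, this follows from $K[\underline w]\le C\|w\|_1^2$. Otherwise the support of $w$ lies in some $I_t$. For $v,v'$ in this support,
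$$\hat\lambda(\underline v,\underline v')=\hat\lambda(v,v')\ge p(w)/C.$$
Both $K$ and $\gamma$ satisfy (5) at $(\underline v,\underline v')$, and rounding changes $\gamma$ by at most $Cr_T$. Thus $|K(\underline v,\underline v')-\gamma(v,v')|\le C\epsilon_T/p(w)$, which proves (10).

Take a chain that attains (7), with $\epsilon=C_1\epsilon_T$, to within $\epsilon_T$. Comparison with the chain $c=0$, $w_1=\delta_u$ shows that its value is at most $C$. Hence $\|c\|_2^2\le C$ and
$$\epsilon_T\|\delta_u-c\|_1^2\le\epsilon_T\Big(\sum_j\|w_j\|_1\Big)^2\le C.$$
Insert this $c$ into (6). Since $\delta_u-c=\sum_j\underline w_j$, the triangle inequality and (10) give
$$\hat d(u)^2\le D_{C_1\epsilon_T}(u)^2+C\epsilon_T.\tag{11}$$

Finally, $(\sum_jx_j^{1/2})^2=\inf\sum_jx_j/t_j$, where the infimum is over $t_j>0$ with $\sum_jt_j=1$. So $\omega_u$ is an infimum of affine functions of $\epsilon$, and is concave. As $\omega_u(0)=0$, we have $\omega_u(C_1\epsilon_T)\le C_1\omega_u(\epsilon_T)$. □

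**Proof of Theorem 5.2, parts (b) and (c).** Appending the link $\delta_u-\delta_{u'}$ to a chain shows that, for every $O$ and $(u,u')\in\Omega$,
$$D_\epsilon(u)\le D_\epsilon(u')+\big(\gamma[\delta_u-\delta_{u'}]+4\epsilon/p(u,u')\big)^{1/2}.\tag{12}$$
For fixed $u'$, keeping a nearly optimal chain fixed gives $D_\epsilon(u')\to d(u')$. The function $d$ is continuous, and $p(\cdot,u')$ is bounded below near $u'$. Thus (12) and a finite cover of $I_0$ make the convergence uniform. This proves (b).

For (c), fix $u'$, a chain for $u'$ from the complete fragment, and an integer $k$. Move each mass $c(v)$ in equal parts to the $k$ points $v'\in O_T$ nearest to $v$. Compensate by adding the links $c(v)(\delta_v-\delta_{v'})/k$. Their total penalized length tends to zero, and the new weights eventually have squared norm $\|c\|_2^2/k$. Let $T\to\infty$, then $k\to\infty$, and optimize the chain. This gives $\limsup_TD_{C_1\epsilon_T}(u')\le d^{\rm S}(u')$, and (12) again makes the bound uniform.

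Under the kernel $K^*$ for the complete fragment, $X(u)-\tilde X^{\rm S}(u)$ is orthogonal to the fragment, the errors and the constants. Hence
$$d^{\rm S}(u)^2+\Delta^{\rm S}(u)\le R_u(\hat X(u))\le\hat d(u)^2.\tag{13}$$
Together with (11), this proves (c). □

**Proof of Theorem 5.3.** We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2), with one pair of models for each term of $r_T$.

*The models.* Take smooth functions $\phi_j$ with support in $J_j$ such that $\phi_1=1$ on $I_{\rm S}$, $\phi_2(v_0)=1$ for some $v_0$, and $\phi_3(u)=1$. Choose distinct interior points $v_1,v_2$ of $J_2$ outside the support of $\phi_2$. Let $h_0=c_0(TN)^{-1/(2s+2)}$ and $\psi_i=\psi((\cdot-v_i)/h_0)$, where $\psi$ is smooth and compactly supported with $\psi(0)=1$. For large $T$, the functions $\phi_2,\psi_1,\psi_2$ have disjoint supports in $J_2$.

For small $\tau>0$ put $x=\tau^\beta\ge\tau$. Let $\xi,\xi'$ be independent standard normal, let $W=x\xi+\sqrt{1-x^2}\,\xi'$, and set
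$$X=\xi\phi_1+\Big(\frac\tau x\xi+\tau\zeta_0\Big)\phi_2+\tau(\zeta_1\psi_1+\zeta_2\psi_2)+W\phi_3,$$
with $(\zeta_0,\zeta_1,\zeta_2)$ independent of $(\xi,\xi')$. The records are independent and the errors are standard normal.

- *Pair I.* Let $\tau^2=h_0^s$. The $\zeta_i$ are centered and jointly normal with unit variances, and ${\rm Cov}(\zeta_0,\zeta_1)={\rm Cov}(\zeta_0,\zeta_2)=\frac12$. The two models have ${\rm Cov}(\zeta_1,\zeta_2)=0$ and $-\frac13$.
- *Pair II.* Let $\tau^2=T^{-1/2}$ and $\zeta_1=\zeta_2=0$. Let $\zeta_0=\pm q\sqrt{2T}$ with probability $1/(4T)$ each, and $\zeta_0=0$ otherwise. The two models have $q=1/\sqrt2$ and $q=1/2$. This rare-event device is familiar from heavy-tailed mean estimation (Devroye et al., 2016).

All four models satisfy A1–A4. Indeed, every term of $\gamma$ that contains a $\psi_i$ carries the factor $h_0^s$, and in Pair II we have $\mathbb E(\tau\zeta_0)^4=2q^4$.

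In each model, write the residual of $\zeta_0$ after linear regression on $(\zeta_1,\zeta_2)$ as $q\zeta$, where $\zeta$ has unit variance. In both pairs $q$ takes the values $1/\sqrt2$ and $1/2$, and the regression coefficients are at most $3/4$. Therefore
$$V:=\xi+xq\zeta=w_V(X)$$
for a weight $w_V$ on $\{v_0,v_1,v_2\}$ with $\|w_V\|_1\le3x/\tau$.

*The optimal predictors.* Let $\alpha$ be the angle between $\xi$ and $V$, and $\alpha'$ the angle between $V$ and $W$. Then $\tan\alpha=xq$ and $\cos\alpha'=x\cos\alpha$. Both angles are determined by $\gamma|_\Omega$. So for every $K\in\mathcal C$, the common value of $K(u,v)$, $v\in I_{\rm S}$, is at least
$$\varrho:=\cos(\alpha+\alpha')=(1-q)x+O(x^3)>0.$$

To attain this value, replace $W$ by $W^*=\varrho\xi+\sqrt{1-\varrho^2}\,\zeta$. This preserves the variance of $W$ and its covariances with $V,\zeta_1,\zeta_2$, which span $X|_{J_2}$. The covariance function changes only on $J_1\times J_3$ and its mirror image, so the result is a completion. With $\bar Y$ the mean of the measurements on $O$, (1) gives
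$$\tilde X(u)=z\bar Y,\qquad z=\frac{\varrho}{1+1/|O|},\qquad d(u)^2=\mathbb E(W^*-z\xi)^2+\frac{z^2}{|O|}\ge1-\varrho^2.$$

*Condition (8).* For $\tau^2\le\epsilon\le1$, the chain $c=0$, $w_1=\delta_u$ gives $\omega_u(\epsilon)\le\varrho^2+C\epsilon\le C\epsilon^\beta$.

Now let $\epsilon<\tau^2$. In the plane spanned by $\xi$ and $\zeta$, the segment from $z\xi$ to $W^*$ meets the ray through $V$ at a point $yV$. Comparing $\xi$-coordinates gives $z\le y\le\varrho$, so $y\asymp x$. Take $c=z/|O|$ on $O$, and the links
$$w_1=\delta_u-yw_V,\qquad w_2=yw_V-c.$$
Their standard deviations add up to that of $W^*-z\xi$, so this chain attains $d(u)$. The $p(w_j)$ are bounded below, and
$$\gamma[w_1]\ge1-x^2,\quad\|w_1\|_1\le Cx/\tau,\quad\gamma[w_2]^{1/2}\ge yxq\ge x^2/C,\quad\|w_2\|_1\le Cx^2/\tau.$$
The inequality $(e^2+t)^{1/2}\le e+t/(2e)$ now yields
$$\omega_u(\epsilon)\le C\epsilon x^2/\tau^2=C\epsilon\tau^{2\beta-2}\le C\epsilon^\beta.$$
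Thus all four models belong to $\mathcal P_\beta$.

*Testing.* In Pair I, given the design, a record is Gaussian with covariance matrix $\Sigma_0$ or $\Sigma_1$, each at least the identity. The Kullback–Leibler divergence is at most its symmetrized version,
$$\tfrac12{\rm tr}\{\Sigma_0^{-1}(\Sigma_0-\Sigma_1)\Sigma_1^{-1}(\Sigma_0-\Sigma_1)\}\le\tfrac12\|\Sigma_0-\Sigma_1\|_F^2.$$
The two covariance functions differ by $\tau^2(\psi_1\otimes\psi_2+\psi_2\otimes\psi_1)/3$, which vanishes on the diagonal. The divergence between the laws of $\mathcal D$ is thus at most $CTN\tau^4h_0^2=Cc_0^{2s+2}$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. In Pair II the same bound holds, because the two samples can be coupled to agree unless $\zeta_0\ne0$ for some curve.

The law of $(Y(v))_{v\in O}$ is the same in all models. In its $L^2$ norm, the two optimal predictors of a pair are at distance at least $2\sqrt{c_2}\,x$, for a constant $c_2>0$. So for each value of $\mathcal D$, any estimator has $\Delta(u)\ge c_2x^2$ in at least one model of the pair. By the total variation bound, this event has probability at least $1/4$ in one of the two models. As $x^2=(\tau^2)^\beta$, it remains to choose the pair that corresponds to the larger term of $r_T$. □

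**Proof of Proposition 5.4.** *Part (a).* Let $F$ be the finite set consisting of $u$, $O$ and the endpoints of all values of $I$. By the Markov property, the projection of $X(v)$ onto the span of $X|_F$ uses only the two neighbors of $v$ in $F$, or $v$ itself if $v\in F$. Replace each $\delta_v$ by the weights of this projection. This maps links to links, fixes $\delta_u-c$ and does not increase variances.

After merging links that lie in the same value of $I$, (2) becomes a finite-dimensional coercive problem. Its infimum is attained, and each nonzero link has positive variance. Using the optimal chain in (7) gives $\omega_u(\epsilon)=O(\epsilon)$.

*Part (b).* Write $f(\lambda)=(1+\lambda^2)^{-\nu}$, and fix a smooth probability density $\chi$ supported in $[-b_0/4,b_0/4]$. For small $t>0$, define $Sw$ by contracting $w$ toward the midpoint of $I_0$ by the factor $1-t$ and then convolving with $\chi(\cdot/t)/t$. If $w$ is a link, the support of $Sw$ lies in $I_0$ and has diameter at most $(1-t/2)b_0$. Thus $p(Sw)\ge t/C$.

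The Fourier transform of $Sw$ has modulus $|\hat w((1-t)\lambda)|\,|\hat\chi(t\lambda)|$. Moreover, $f$ decreases in $|\lambda|$, and $|\hat\chi(t\lambda)|^2\le\min\{1,Ct^{-2\nu}f(\lambda)\}$. A change of variables and Plancherel's theorem give
$$\gamma[Sw]\le\frac{\gamma[w]}{1-t},\qquad\|Sw\|_{L^1}^2\le C\|Sw\|_{L^2}^2\le Ct^{-2\nu}\gamma[w].$$

Take a nearly optimal chain in (2). Its $\|c\|_1$ is bounded, because $\sigma>0$ and $O$ is fixed. Write
$$\delta_u-c=\sum_jSw_j+\sum_v(\delta_u-c)(v)\,(\delta_v-S\delta_v).$$
Each $\delta_v-S\delta_v$ has support of diameter $O(t)$, standard deviation $O(t^\kappa)$, and $p$ bounded below. Round all terms to a sufficiently fine grid that contains $u$ and $O$. This produces a chain, does not increase total variation norms, and changes variances and supports arbitrarily little. Hence
$$\omega_u(\epsilon)\le C\big(t^\kappa+\epsilon^{1/2}+\epsilon t^{-2\nu-1}\big).$$
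For small $\epsilon$ take $t=\epsilon^{1/(\kappa+2\nu+1)}$. For the remaining $\epsilon\le1$, $\omega_u(\epsilon)$ is bounded.

*Part (c).* Let $f$ now be the density of the points $U_i\in O$. For $k_0\ge1$ put
$$\psi=\sum_{k\le k_0}\tilde\phi_k(u)\phi_k^{\rm S},\qquad c(U_i)=\frac{\psi(U_i)}{nf(U_i)},$$
and use the single link $\delta_u-c$. Since $\int\psi^2\le Ck_0$, expectations over $O$ satisfy $\mathbb E\|c\|_2^2\le Ck_0/n$ and $\mathbb E\|c\|_1^2\le Ck_0$. Given $X$, the variable $c(X-\mu)$ is an average of $n$ independent terms with mean $\int\psi\,(X-\mu)$. Hence
$$\mathbb E\gamma[\delta_u-c]\le d^{\rm S}(u)^2+\sum_{k>k_0}\lambda_k^{\rm S}\tilde\phi_k(u)^2+Ck_0/n.$$
It follows that $\mathbb ED_\epsilon(u)^2-d^{\rm S}(u)^2\le C\{k_0^{1-\alpha}+k_0(n^{-1}+\epsilon)\}$. Also $D_\epsilon(u)\ge d(u)\ge d^{\rm S}(u)$ by (2). Choose $k_0\asymp(n^{-1}+\epsilon_T)^{-1/\alpha}$, and apply Markov's inequality, (11) and (13). □
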